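# Sharp Region Counts for Deep Random ReLU Networks with High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of activation regions is a standard measure of the complexity of a ReLU network. Hanin and Rolnick predicted that its mean at initialization depends on the hidden layers only through the total number of neurons, and left open how depth affects its distribution. We determine its typical value for Gaussian weights and zero biases, jointly in the input dimension $k$, the width $n$ and the depth $d$. For all $2\le k\le n$ and $d\ll 2^n$, the count is $\big(\Theta(\frac nk\min\{d,\frac nk\})\big)^{k-1}$. Thus it saturates at depth $n/k$, and it is at most $2^{O(n)}$ whatever the depth and input dimension. We then identify the constant. If $k\to\infty$, $k\le n^{1/8}$ and $dk/n\to2\alpha\tan\alpha$, the $(k-1)$-th root of the count is asymptotic to $2\sin^2\!\alpha\;e^{2-\alpha\cot\alpha}(n/k)^2$. The count is then exponentially smaller than for one layer with the same number of neurons. As an application, $O(k\log(2n/k))$ measurements suffice for stable phase retrieval with a random generative prior of any depth.

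## 1 Introduction

We study the random ReLU network
$$
f_0(x)=x,\qquad f_t(x)=\sigma\big(W_tf_{t-1}(x)\big),\quad t=1,\dots,d, \tag{1}
$$
where $\sigma(a)=\max\{a,0\}$ acts entrywise, and $W_1\in\mathbb R^{n\times k}$ and $W_2,\dots,W_d\in\mathbb R^{n\times n}$ have i.i.d. standard normal entries. An *activation region* is a nonempty set of inputs obtained by prescribing a strict sign for each of the $nd$ preactivations. The network is linear on each region, and we write $R$ for the number of regions. Rescaling a layer does not change $R$, so (1) covers Gaussian He initialization with zero biases.

A single layer with $N$ neurons has $2\sum_{i<k}\binom{N-1}{i}$ regions [1]. For $1\ll k\ll N$, this is
$$
\big((e+o(1))N/k\big)^{k-1}. \tag{2}
$$
With carefully chosen weights, a deep network has exponentially more. We ask how many it has with *typical* weights, particularly when the input dimension is large.

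### 1.1 Related Work

The relevant literature concerns (i) worst-case counts, (ii) average-case counts, and (iii) the geometry of deep random networks.

**Worst-case counts:** The maximum number of regions grows exponentially with depth [2, 3]. Counting layer by layer gives the upper bound $n^{O(kd)}$, which underlies the $O(kd\log n)$ sample complexity of compressive sensing with ReLU generative priors [4].

**Average-case counts:** The closest work is that of Hanin and Rolnick [5, 6]. For networks with $N$ neurons and random biases, they bound the expected number of regions per unit volume by $(CN)^k/k!$, where $C$ depends on gradient moments and bias densities. They argue heuristically that the mean total count should match that of one layer with $N$ neurons [6, Section 3.3]. They also suggest that depth should be visible in the fluctuations [6, Section 2.2]. Their bounds on the mean have been extended to maxout networks [7]. None of these results determines the typical count.

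**Geometry of deep random networks:** Fluctuations of gradients at one input are governed by $d/n$ [8]. Moments of length and volume distortion are bounded in [9]. In a wide layer, the angle between two inputs evolves according to the arc-cosine kernel [10]. We find that the region count is governed by $dk/n$, so it can saturate while $d/n$ is still vanishingly small.

Our proofs borrow the Kac–Rice formula [11], the sign symmetry used in [8], and the chi-variable description of Gaussian matrix products [12]. They also use the change-of-measure method for separating typical from average partition functions in polymer models [13, 14].

### 1.2 Contributions

- We give upper and lower bounds on $R$ that match up to an absolute constant per input dimension. They hold for all $2\le k\le n$, including $k$ proportional to $n$.
- We find the exact constant as a function of $dk/n$. The upper bound holds whenever $1\ll k\ll n$. We prove the matching lower bound for $1\ll k\le n^{1/8}$.
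- We deduce a uniform guarantee for phase retrieval with a random generative prior, with a sample complexity that does not depend on depth.

### 1.3 Notation

A neuron is a pair $z=(t,i)$. Its layer is $t(z)=t$, and its weight vector $w_z$ is row $i$ of $W_t$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $B^+$ for the pseudoinverse, and $\operatorname{vol}(B)=\det(BB^T)^{1/2}$. The projection onto $y^\perp$ is $P_y^\perp$, and $\nu$ is the uniform probability measure on $\mathcal S^{k-1}$. The symbol $\chi_m$ denotes a chi variable with $m$ degrees of freedom, and the factors in a product of such variables are independent. The positive constants $c,C$ may change between occurrences, and are absolute unless stated otherwise.

## 2 Region Counts for Arbitrary Dimension, Width and Depth

Our first result is non-asymptotic, and is proved in Appendix B.

**Theorem 1.** *Let $2\le k\le n$, $d\ge1$ and $\delta\in(0,1)$, and set $Q=\frac nk\min\{d,\frac nk\}$. With probability at least $1-\delta$,*
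$$
R\le\delta^{-2}(CQ)^{k-1}. \tag{3}
$$
*With probability at least $1-\delta-d\,2^{1-n}$,*
$$
R\ge\delta\,(cQ)^{k-1}. \tag{4}
$$

For $d\le n/k$, the count agrees with (2) up to a constant per dimension. All later layers together multiply it by only $e^{O(k)}$. Some restriction on depth is needed in (4), since each layer sends a given input to zero with probability $2^{-n}$.

**Remark 1.** If $k>n$, then $W_1$ is surjective and $R$ has the same law as for $k=n$. Hence $R\le\delta^{-2}C^n$ with probability at least $1-\delta$, for every input dimension and depth. The first layer alone has $2^n$ regions in this case. By rotation invariance, Theorem 1 also counts the regions on any fixed $k$-dimensional subspace of a larger input space.

## 3 Exact Asymptotics in High Dimension

Theorem 1 leaves a factor $e^{O(k)}$ undetermined. To state the sharp result, for $\tau\in(0,\infty]$ let $\alpha\in(0,\pi/2]$ solve $\tau=2\alpha\tan\alpha$, and define
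$$
\Phi(\tau)=2\sin^2\!\alpha\;\exp(2-\alpha\cot\alpha). \tag{5}
$$

**Theorem 2.** *Suppose that $k\to\infty$, $k/n\to0$ and $dk/n\to\tau\in(0,\infty]$.*

*(i) For every $\varepsilon>0$, with probability tending to one, $R^{1/(k-1)}\le(\Phi(\tau)+\varepsilon)(n/k)^2$.*

*(ii) If also $k\le n^{1/8}$ and $d=o(2^n)$, then $(k/n)^2R^{1/(k-1)}\to\Phi(\tau)$ in probability.*

The proof is in Appendix C. For one layer with $nd$ neurons, (2) gives $e\tau$ in place of $\Phi(\tau)$. We have $\Phi(\tau)=e\tau(1-\tau/6+O(\tau^2))$ near zero, and $\Phi(\tau)<e\tau$ for all $\tau>0$ by (15) below. Thus the typical count falls exponentially below the one-layer count as soon as $dk/n$ is bounded away from zero. At the other extreme, $\Phi(\infty)=2e^2$. In the setting of (ii), a network with $d\gg n/k$ therefore has
$$
R=e^{o(k)}\,\frac{(2n^2)^{k-1}}{((k-1)!)^2}
$$
regions. These statements concern typical values, and do not contradict the prediction of [6] for the mean.

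## 4 Phase Retrieval with Random Generative Priors

Suppose that we observe $y=|Ax|+\eta$, where $x\in\operatorname{Range}(f_d)$ and $A\in\mathbb R^{m\times n}$ is an independent standard Gaussian matrix.

**Corollary 1.** *Let $2\le k\le n$, let $d$ be arbitrary, and let $m\ge C(k\log\frac{2n}k+\log\frac1\delta)$. With probability at least $1-\delta-e^{-cm}$, the following holds for all $x\in\operatorname{Range}(f_d)$ and all $\eta$. Every minimizer $\hat x$ of $\|y-|Aw|\|$ over $w\in\operatorname{Range}(f_d)$ satisfies*
$$
\min\{\|\hat x-x\|,\|\hat x+x\|\}\le C\|\eta\|/\sqrt m .
$$

The proof, in Appendix D, combines (3) with the half-of-the-rows argument of Voroninski and Xu [15], which Liu, Ghosh and Scarlett [16] applied to Lipschitz generative models. The guarantee concerns global minimizers, and does not come with an efficient algorithm.

## 5 Conclusion and Future Work

We have determined the typical number of activation regions of a Gaussian ReLU network with zero biases, and shown that it saturates at depth $n/k$. We expect Theorem 2(ii) to hold for all $k=o(n)$, but have not proved this. The exact exponent for $k$ proportional to $n$ also remains open, as does the extension to random biases.

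---

# Supplementary Material

## A General Auxiliary Results

Throughout, $2\le k\le n$. Let $\mathbf o=n^{-1/2}(1,\dots,1)^T$. Given $\gamma_t\in[0,1]$, set $M_t=(I+\gamma_t\mathbf o\mathbf o^T)^{1/2}$, which has nonnegative entries. The *perturbed network* is $f_t=M_t\sigma(W_tf_{t-1})$. It has the same preactivations as (1) with $W_{t+1}$ replaced by $W_{t+1}M_t$. We write $\mathbb P^\gamma$ for the law of these modified weights.

The perturbation changes the variance of one component of each row from $1$ to $1+\gamma_t$. The corresponding densities $p_0,p_1$ satisfy $\int p_0^2/p_1=(1+\gamma_t)/\sqrt{1+2\gamma_t}\le e^{\gamma_t^2/2}$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$
\mathbb P(\mathcal A)^2\le\exp\Big(\frac n2\sum_t\gamma_t^2\Big)\,\mathbb P^\gamma(\mathcal A). \tag{6}
$$
Sections A.1 and A.2 apply to every perturbed network.

### A.1 Regions and Vertices

Let $Z$ be a set of $k-1$ neurons. A *vertex of type $Z$* is a unit vector $v$ with $f_{d-1}(v)\ne0$ at which exactly the preactivations in $Z$ vanish. Let $\mathcal V_Z$ be the set of these vertices. A *linearization* of the network replaces $\sigma$ in each layer by a fixed coordinate projection.

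**Lemma 1.** *The following hold almost surely.*

*(a) In every linearization, and at every $x$ whose image in layer $d-1$ is nonzero, the preactivations vanishing at $x$ are linearly independent forms.*

*(b) The closure of each region is a pointed polyhedral cone. It has an extreme ray on which $f_{d-1}\neq0$, and every such ray contains a vertex. In particular, $R\le2^{k-1}\sum_Z|\mathcal V_Z|$.*

*Proof.* Fix a linearization and a set of neurons, ordered by layer. For $z$ in this set, let $E$ be the common kernel of the preceding forms. Neither $E$ nor its image in layer $t(z)-1$ depends on $w_z$. If that image is nonzero, then the form of $z$ is almost surely nonzero on $E$. There are finitely many choices, so (a) follows.

By induction on the layer, a region is defined by strict sign constraints on the forms of one linearization. Its closure is pointed because $W_1$ is injective. The map $f_{d-1}$ is linear and not identically zero there, so it is nonzero on some extreme ray. At least $k-1$ forms vanish on such a ray, and by (a) at most $k-1$ do. Finally, a vertex determines all signs outside $Z$ of any adjacent region. ∎

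### A.2 A Kac–Rice Formula

Fix $Z$ and a unit vector $x$. Let $Z_t$ be the part of $Z$ in layer $t$, let $r_t=|Z_t|$, and let $j_t=\sum_{l>t}r_l$. The *masked network* sets the outputs of the neurons in $Z$ to zero, so its outputs do not depend on the rows in $Z$. It agrees with the full network at vertices of type $Z$.

Let $y_t$ be the normalized output of layer $t$ of the masked network at $x$, with $y_0=x$. Define
$$
a_t=W_ty_{t-1},\quad S_t=\{i\notin Z_t:a_{t,i}>0\},\quad m_t=|S_t|,\quad \rho_t=\|D_ta_t\|,\quad y_t^\circ=D_ta_t/\rho_t,
$$
where $D_t$ projects onto the coordinates in $S_t$. Thus $y_t=M_ty_t^\circ/\|M_ty_t^\circ\|$. The *pinned law* $\mathbb P_{x,Z}$ is obtained by projecting each $w_z$, $z\in Z$, onto $y_{t(z)-1}^\perp$.

Under this law, start from $E_0=x^\perp$ and define subspaces $E_t\subseteq y_t^\perp$ of dimension $j_t$ in three steps.

1. Let $\Delta_t$ be the $r_t$-volume spanned by the projections onto $E_{t-1}$ of the rows in $Z_t$. Let $E_t'$ be their common kernel in $E_{t-1}$.
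2. Let $E_t^\circ$ be the image of $E_t'$ under $P^\perp_{y_t^\circ}D_tW_t$, and let $K_t$ be the factor by which this map multiplies $j_t$-volume.
3. Let $E_t$ be the image of $E_t^\circ$ under the derivative of $y\mapsto M_ty/\|M_ty\|$ at $y_t^\circ$, and let $J_t$ be the corresponding volume factor.

Zero-dimensional volumes equal one. Set
$$
L_t=\frac{\Delta_t}{\mathbb E\Delta_t}\cdot\frac{K_t}{\rho_t^{\,j_t}}\cdot J_t .
$$
If $t<d$ and $m_t\le j_t$, we instead set $L_t$ and all later factors to zero. In the last layer, $L_d=\Delta_d/\mathbb E\Delta_d$.

Given the earlier layers, the entries of $a_t$ outside $Z_t$ are i.i.d. standard normal, and the restriction of $W_t$ to $y_{t-1}^\perp$ is an independent standard Gaussian map. Condition also on $S_t$, with $m_t>j_t$. By Gram–Schmidt and rotation invariance, the four objects
$$
\Delta_t\sim\prod_{i=j_t+1}^{j_{t-1}}\chi_i,\qquad K_t\sim\prod_{i=1}^{j_t}\chi_{m_t-i},\qquad\rho_t\sim\chi_{m_t},\qquad(y_t^\circ,E_t^\circ) \tag{7}
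$$
are independent. Moreover, given $y_t^\circ$, the space $E_t^\circ$ is a uniform $j_t$-dimensional subspace of $\mathbb R^{S_t}\cap(y_t^\circ)^\perp$. Since $\prod_{i=1}^j\mathbb E\chi_{m-i}=2^{j/2}\Gamma(\frac m2)/\Gamma(\frac{m-j}2)=1/\mathbb E\chi_m^{-j}$, for $\gamma_t=0$, $t<d$ and any function $g\ge0$ we have
$$
\mathbb E_{x,Z}[L_t\,g(\rho_t)\mid\text{earlier layers},S_t]=\mathbf 1_{\{m_t>j_t\}}\,\mathbb E\,g(\chi_{m_t-j_t}). \tag{8}
$$
We will also use the identity
$$
\kappa:=\prod_{i=1}^{k-1}\mathbb E\chi_i=\frac{2\,(2\pi)^{(k-1)/2}}{\operatorname{area}(\mathcal S^{k-1})}. \tag{9}
$$

**Lemma 2.** *Under $\mathbb P_{x,Z}$, when $f_{d-1}(x)\ne0$, the absolute Jacobian at $x$ of $(a_z)_{z\in Z}$, as a function on the sphere, equals $\kappa\prod_tL_t$. For every Borel function $h\ge0$,*
$$
\mathbb E\sum_{v\in\mathcal V_Z}h(v,W)=2\int\mathbb E_{x,Z}\Big[h(x,W)\prod_{t=1}^dL_t\Big]\,d\nu(x).
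$$

*Proof.* The derivative of $y_{t-1}\mapsto y_t^\circ$ is $P^\perp_{y_t^\circ}D_tW_t/\rho_t$. Split $E_{t-1}$ into $E_t'$ and its orthogonal complement. The derivative of the constraints in layers $t,\dots,d$ is then block triangular. One diagonal block contributes $\Delta_t$. The other contributes $K_t\rho_t^{-j_t}J_t$ times the Jacobian of the later constraints on $E_t$. This gives the first claim by induction.

Let $U$ be the open set of pairs $(x,W)$ for which the masked output in layer $d-1$, all preactivations outside $Z$, and the Jacobian are nonzero. Take $h$ continuous with compact support in $U$. Given the rows outside $Z$, the variables $a_z$, $z\in Z$, are i.i.d. standard normal. The area formula and Fubini's theorem give, for almost every $b\in\mathbb R^{k-1}$,
$$
\mathbb E\sum_{x:\,a_Z(x)=b}h(x,W)=\frac{e^{-\|b\|^2/2}}{(2\pi)^{(k-1)/2}}\int_{\mathcal S^{k-1}}\mathbb E\big[h\cdot|\text{Jacobian}|\;\big|\;a_Z(x)=b\big]\,dx .
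$$
The left side is continuous in $b$ by the inverse function theorem and compactness. So is the right side, since the conditional law adds $b_zy_{t(z)-1}$ to each pinned row. Hence equality holds at $b=0$. Both sides are then Radon measures on $U$, so equality extends to all Borel $h\ge0$ on $U$. By Lemma 1(a), almost surely every vertex of type $Z$ lies in $U$. Now apply (9). ∎

### A.3 Negative Moments of Angles

**Lemma 3.** *Pass two inputs at angle $\theta_0\in(0,\pi/2]$ through unperturbed layers, and let $\theta_t$ be the angle after layer $t$. Suppose that, given the earlier layers, the rows of each layer are independent and standard Gaussian, with at most two exceptions. An exceptional row is a standard Gaussian conditioned on a symmetric convex set, and its output may be set to zero for either input. Then there are decreasing events $\mathcal G_t$, on which both outputs are nonzero, such that $\mathbb P(\mathcal G_t^c)\le Cte^{-cn}$ and*
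$$
\Big\|\frac{\mathbf 1_{\mathcal G_t}}{\sin\theta_t}\Big\|_{L^q}\le e^{Cqt/n}\Big(\frac1{\sin\theta_0}+Ct\Big)\qquad\text{for }1\le q\le cn .
$$

*Proof.* Consider one layer with unit inputs $y,y'$ at angle $\theta\in(0,\pi/2]$, and output angle $\theta'$. Let $\bar w_i\in\mathbb R^2$ be the projection of row $i$ onto their span. All these vectors, including the exceptional ones, have bounded sub-Gaussian norm. Set
$$
X=\frac1n\sum_i\sigma(w_i^Ty)^2,\quad X'=\frac1n\sum_i\sigma(w_i^Ty')^2,\quad Y=\frac1n\sum_{i\text{ not exceptional}}\mathbf 1_{\{w_i^Ty>0,\ w_i^Ty'>0\}}\bar w_i\bar w_i^T .
$$
Deleting coordinates decreases a Gram determinant, so
$$
1/\sin\theta'\le e^{\Psi}/\sin\theta,\qquad\text{where }\Psi=\tfrac12\log(XX'/\det Y).
$$

Up to $O(1/n)$, the mean of $(X,X',Y)$ is $(\frac12,\frac12,Y_\theta)$, where $Y_\theta$ has eigenvalues $(\pi-\theta\pm\sin\theta)/(2\pi)\ge c$. At this point $e^\Psi\le1+C\sin\theta$. Let $\xi$ be the deviation from this point. Bernstein's inequality gives $\mathbb P(\|\xi\|>s)\le Ce^{-cns^2}$ for $s\le1$.

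On $\mathcal G=\{\|\xi\|\le c\}$, Taylor's theorem gives $\Psi\le\log(1+C\sin\theta)+\langle b,\xi\rangle+C\|\xi\|^2$, with $b$ deterministic and $\|b\|\le C$. For $1\le q\le cn$, the sub-exponential moment bound and the preceding tail bound give
$$
\mathbb Ee^{2q\langle b,\xi\rangle}\le e^{C'q^2/n},\qquad\mathbb E\big[\mathbf 1_{\mathcal G}e^{2Cq\|\xi\|^2}\big]\le1+C'q/n .
$$
By Cauchy–Schwarz, $\|\mathbf 1_{\mathcal G}/\sin\theta'\|_{L^q}\le e^{Cq/n}(1/\sin\theta+C)$. The outputs are nonnegative, so $\theta'\le\pi/2$. We can therefore iterate using Minkowski's inequality. ∎

We will apply Lemma 3 to independent uniform points of a spherical cap $\mathcal C$ of angular radius $\pi/4$. Their angle satisfies $\theta_0\le\pi/2$, and comparing the volumes of caps gives
$$
\mathbb P(\sin\theta_0\le s)\le\min\{1,Cs\}^{k-1}. \tag{10}
$$

## B Proof of Theorem 1 (Region Counts for Arbitrary Dimension, Width and Depth)

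Lemma 2 and (8) give $\mathbb E|\mathcal V_Z|\le2$, but summing over $Z$ yields a bound that grows with $d$. We show that a small perturbation makes vertices in late layers rare. The gain is linear in $\gamma_t$, whereas the cost in (6) is quadratic.

### B.1 A Useful Lemma

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that, if $\gamma_t\le c_0$, then*
$$
\mathbb E_{x,Z}[L_t\mid\text{earlier layers}]\le\exp(-c_0\gamma_tj_t+r_t).
$$

*Proof.* Drop the index $t$. The case $j=0$ is immediate, so assume $m>j\ge1$. Let $X=\langle\mathbf o,y^\circ\rangle^2=\|y^\circ\|_1^2/n$, and let $Y$ be the squared norm of the projection of $\mathbf o$ onto $E^\circ$. Then
$$
J=\frac{(1+\gamma(X+Y))^{1/2}}{(1+\gamma X)^{(j+1)/2}}\le(1+\gamma Y)^{1/2}\exp\Big(-\frac{j\gamma X}2+\frac{j\gamma^2}4\Big).
$$
Since $E^\circ$ is uniform, $\mathbb E[Y\mid y^\circ]=j(m/n-X)/(m-1)$. Also,
$$
X-\frac{m/n-X}{m-1}=\frac m{m-1}\Big(X-\frac1n\Big)\ge\frac{\|y^\circ\|_1^2-1}n .
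$$
By (7), given $S$, the other factors of $L$ have mean one and are independent of $J$. Two applications of Jensen's inequality now give
$$
\mathbb EL\le e^{j\gamma^2/4}\Big(\mathbb E\big[\mathbf 1_{\{m\ge2\}}e^{1-\|y^\circ\|_1^2}\big]\Big)^{j\gamma/(2n)} .
$$

Here $y^\circ=\sigma(g)/\|\sigma(g)\|$ for a standard Gaussian $g$ in dimension $n'=n-r\ge1$. By Bernstein's inequality, $\|y^\circ\|_1^2\ge n'/4$ except with probability $Ce^{-cn'}$, since $\|y^\circ\|_1^2/n'$ concentrates at $1/\pi$. The inner expectation is therefore at most $Ce^{-cn'}$. It is also at most $1-2^{-n'}$, because $\|y^\circ\|_1\ge1$. Hence it is at most $e^{-c_1n'}$ for all $n'\ge1$, with $c_1\in(0,1)$ absolute. As $jn'/n\ge j-r$, the claim holds with $c_0=c_1/4$. ∎

### B.2 Proof of Theorem 1

**Upper bound:** Set $t_0=2n/(c_0^2k)$ and $\gamma_t=2/(c_0(t+t_0))$. Then $\gamma_t\le c_0$ and $\frac n2\sum_t\gamma_t^2\le k$. Since $\sum_t\gamma_tj_t=\sum_{z\in Z}\sum_{t<t(z)}\gamma_t$, Lemmas 2 and 4 give
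$$
\mathbb E^\gamma|\mathcal V_Z|\le2\prod_{z\in Z}e\Big(\frac{1+t_0}{t(z)+t_0}\Big)^2 .
$$
For any nonnegative weights $q_z$,
$$
\sum_{|Z|=k-1}\prod_{z\in Z}q_z\le\frac{(\sum_zq_z)^{k-1}}{(k-1)!}. \tag{11}
$$
Here $\sum_zq_z\le en\min\{d,4t_0\}$, so Lemma 1 gives $\mathbb E^\gamma R\le(CQ)^{k-1}$. By (6) and Markov's inequality, $\mathbb P(R>s)^2\le e^k(CQ)^{k-1}/s$. This proves (3).

**Lower bound:** For a region $K$, let $q_K$ be the fraction of the cap $\mathcal C$ that it occupies. A fixed input lies in some region with probability at least $1-d2^{-n}$. Hence $\sum_Kq_K\ge\frac12$ except with probability $d2^{1-n}$. On this event,
$$
R\ge\max\Big\{1,\ \frac1{4\sum_Kq_K^2}\Big\}.
$$
If $k/n$ exceeds a small constant, then $Q$ is bounded and (4) follows by taking $c$ small. Otherwise, by Markov's inequality, it suffices to prove $\mathbb E\sum_Kq_K^2\le(C/Q)^{k-1}$.

Let $T=\min\{d,\lfloor n/k\rfloor\}$, and draw $x,x'$ independently and uniformly from $\mathcal C$. The expectation is at most the probability of the event $\mathcal A$ that $x,x'$ have the same nonzero signs in the first $T$ layers. Layer $t$ gives equal signs with conditional probability $(1-\theta_{t-1}/\pi)^n$. Thus, given $x,x'$,
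$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big(\frac n\pi\sum_{t=0}^{T-1}\theta_t\Big)\Big]\le1 .
$$
Apply Cauchy–Schwarz, the bound $e^{-s}\le(q/s)^q$, the harmonic–arithmetic mean inequality, and Lemma 3 with $q=4k$. Given $x,x'$, we obtain
$$
\mathbb P(\mathcal A\cap\mathcal G_T)\le\Big(\mathbb E\Big[\mathbf 1_{\mathcal G_T}e^{-\frac n\pi\sum_{t<T}\theta_t}\Big]\Big)^{1/2}\le\Big(\frac C{Q\sin\theta_0}\Big)^{2k}+\Big(\frac{Ck}n\Big)^{2k}.
$$
The first term may be truncated at one, and by (10) it then has mean at most $(C/Q)^{k-1}$. Also, $\mathbb P(\mathcal G_T^c)\le Cne^{-cn}\le(Ck/n)^{2k}$. Finally, $(Ck/n)^{2k}\le(C'/Q)^{k-1}$ because $1\le Q\le(n/k)^2$. ∎

## C Proof of Theorem 2 (Exact Asymptotics)

### C.1 Simplified Outline of the Proof

This outline is informal and is not used in the proof. By (7), the factor $K_t/\rho_t^{j_t}$ has mean one, but its logarithm has mean about $-j_t^2/(2n)$. Its mean is carried by layers in which $\rho_t$ is unusually small. After a few layers, all inputs point in almost the same direction, so they share almost the same $\rho_t$. Summing over inputs therefore cannot average out this randomness, and a type $Z$ effectively contributes $\exp(-\sum_tj_t^2/(2n))$ vertices. Balancing this penalty against the number of types gives $\Phi$.

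### C.2 Additional Lemmas

In this subsection, $\tau=2\alpha\tan\alpha$ is finite and $T$ is an integer with $Tk/n\to\tau$. On $[0,\tau]$, define
$$
u(s)=\cot\alpha\,\tan\big(\alpha(1-s/\tau)\big),\qquad p=-u'=\frac{u^2+\cot^2\alpha}2,\qquad\Lambda(s)=\int_0^su .
$$
The function $u$ decreases from $1$ to $0$, so $p$ is a probability density, bounded above and away from zero. Since $p'=-up$, we have $p=e^{-\Lambda}/(2\sin^2\alpha)$. Hence
$$
\int_0^\tau e^{-\Lambda}=2\sin^2\alpha,\qquad e^{-\Lambda(\tau)}=\cos^2\alpha, \tag{12}
$$
$$
\frac12\int_0^\tau u^2=1-\alpha\cot\alpha. \tag{13}
$$
Integration by parts gives $\int p\Lambda=\int u^2$. Therefore,
$$
\log\Phi(\tau)=1+\log\int_0^\tau e^{-\Lambda}+\frac12\int_0^\tau u^2, \tag{14}
$$
$$
\log\Phi(\tau)=1-\int_0^\tau p\log p-\frac12\int_0^\tau u^2. \tag{15}
$$
The upper bound will produce (14), and the lower bound will produce (15).

Let $\psi(a)=(a^2-1)\mathbf 1_{\{a>0\}}$ and $\lambda_t=\frac knu(\tau t/T)$. When $f_T(x)\ne0$, define
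$$
H(x)=\sum_{t=1}^T\lambda_t\sum_{i=1}^n\psi\Big(\frac{w_{t,i}^Tf_{t-1}(x)}{\|f_{t-1}(x)\|}\Big).
$$
In Lemmas 5 and 6, we assume that $T\le d-2$ and that $\gamma_t=0$ for $t\le T$. Lemma 5 removes the factor $2^{k-1}$ from Lemma 1(b).

**Lemma 5.** *There are random numbers $N_\eta(v)\in[0,2^{k-1}]$, indexed by $\eta>0$ and the vertices $v$, such that $R\le\liminf_{\eta\to0}\sum_vN_\eta(v)$ almost surely, and*
$$
\mathbb E\sum_{v\in\mathcal V_Z}N_\eta(v)e^{H(v)}\le2^{b(Z)}\,\mathbb E\sum_{v\in\mathcal V_Z}e^{H(v)} .
$$
*Here $b(Z)$ is the number of neurons of $Z$ outside layers $2,\dots,T$.*

*Proof.* Draw an independent standard Gaussian $g\in\mathbb R^k$, and set
$$
F(x)=\frac{\|f_{d-1}(x)\|_1+\eta\,g^Tx}{\|W_1x\|_1}.
$$
Let $N_\eta(v)$ count the regions whose closure contains $v$ as a maximizer of $F$. On each closed region, $F$ is a ratio of linear functions, so it is maximized on an extreme ray. For small $\eta$, that ray has $f_{d-1}\ne0$. The first claim follows from Lemma 1(b).

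A region adjacent to $v\in\mathcal V_Z$ is specified by signs $s\in\{\pm1\}^Z$. Let $\ell_z$, $z\in Z$, be the forms of its linearization, which are a basis of $v^\perp$. Expand the gradient at $v$ of the corresponding ratio of linear functions as $\sum_z\mu_z\ell_z$. Maximality requires $s_z\mu_z\le0$ for all $z$. The vector $\mu$ is a surjective affine function of $g$, so its entries are almost surely nonzero.

For $z=(t,i)\in Z$ with $2\le t\le T$, negate row $i$ of $W_t$ and column $i$ of $W_{t+1}$. These flips commute. They preserve the law of the weights, the set $\mathcal V_Z$, and the values of $H$ on it. For fixed $s$, the flip at $z$ negates $\ell_z$, and leaves the other forms and the ratio unchanged. It therefore negates $\mu_z$ alone. So for each of the $2^{k-1}$ choices of $s$, at most one of the $2^{k-1-b(Z)}$ combinations of flips makes $v$ a maximizer. Averaging over the flips proves the second claim. ∎

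Next, we show that $H$ is almost the same at a vertex as at a fixed input.

**Lemma 6.** *Fix $\varepsilon,A>0$. For unit vectors $x,x_0$, let $\mathcal B$ be the event that $f_T(x)$ and $f_T(x_0)$ are nonzero and $H(x_0)-H(x)>\varepsilon k$. For large $n$, uniformly in $x,x_0,Z$,*
$$
\mathbb E_{x,Z}\Big[\mathbf 1_{\mathcal B}\prod_{t\le T}L_t\Big]\le e^{-Ak}.
$$

*Proof.* By (8), the event that some $m_t<n/4$, $t\le T$, contributes at most $Te^{-cn}$. For $m\ge n/4$, (7) gives
$$
\mathbb E[K^2\rho^{-2j}\mid m]=\prod_{i=1}^j\frac{m-i}{m-2i}\le e^{Ck^2/n}.
$$
Also, $\mathbb E\chi_i^2\le C(\mathbb E\chi_i)^2$. On the event that all $m_t\ge n/4$, the second moment of $\prod_{t\le T}L_t$ is thus at most $e^{C(1+\tau)k}$. By Cauchy–Schwarz and $k=o(n)$, it suffices to show that $\mathbb P_{x,Z}(\mathcal B)\le e^{-A'k}$ for every fixed $A'$ and large $n$.

Let $\theta_t$ be the angle between $f_t(x)$ and $f_t(x_0)$. For standard normal $g,g'$ with correlation $\cos\theta$, put $X=\psi(g')-\psi(g)$ and $\omega(\theta)=\mathbb E[X^2e^{|X|/8}]$. By uniform integrability, $\omega$ is bounded and $\omega(\theta)\to0$ as $\theta\to0$. Since $\mathbb EX=0$, we have $\mathbb Ee^{sX}\le e^{s^2\omega(\theta)}$ for $0\le s\le\frac18$. For a pinned row, the corresponding expectation is at most $\mathbb Ee^{sg^2}\le e^{2s}$.

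Fix $b>0$ and recall that $\lambda_t\le k/n\to0$. Iterating over the layers gives
$$
\mathbb E_{x,Z}\exp\Big(b\big(H(x_0)-H(x)\big)-\frac{b^2k^2}n\sum_{t=0}^{T-1}\omega(\theta_t)\Big)\le e^{2bk^2/n}, \tag{16}
$$
where the integrand is zero if either output vanishes.

Choose $\theta_*>0$ so that $b^2\tau\,\omega\le\frac12$ on $[0,\theta_*]$. The arc-cosine map $\varphi(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ is continuous and increasing, and $\varphi(r)>r$ for $r<1$. Choose $\zeta>0$ with $\varphi(r)\ge r+2\zeta$ on $[-1,\cos\theta_*]$.

For unit inputs at angle $\theta$, the squared output norms have mean $n/2+O(k)$, and the inner product has mean $\frac n2\varphi(\cos\theta)+O(k)$ [10]. The error terms come from the pinned rows. By Bernstein's inequality, except with probability $CTe^{-c\zeta^2n}$, we have $\cos\theta_t\ge\varphi(\cos\theta_{t-1})-\zeta$ for all $t\le T$. On this event, $\theta_t\le\theta_*$ for all $t\ge2/\zeta$. Then (16) and Markov's inequality give, for large $n$,
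$$
\mathbb P_{x,Z}(\mathcal B)\le e^{-(b\varepsilon-1)k}+CTe^{-c\zeta^2n}.
$$
Since $b$ is arbitrary, the claim follows. ∎

For the lower bound, we pass from vertices to regions using external angles. The *external angle* of a region at a vertex $v$ is the standard Gaussian measure, in $v^\perp$, of its normal cone. For each region, these angles sum to at most one. Indeed, their sum over all extreme rays is twice the first conic intrinsic volume, and the odd intrinsic volumes of a closed convex cone that is not a subspace sum to $\frac12$ [17, Theorem 6.5.5]. Let $\Omega(v)$ be the sum of the external angles at $v$ of all adjacent regions.

**Lemma 7.** *Let $v\in\mathcal V_Z$, and identify subsets of $Z$ with diagonal $0$–$1$ matrices $D$. Consider the linearization at $v$ in which the neurons of $D$ are also switched on. Suppose that its forms in $Z$ are positive multiples of the rows of $(I-\Gamma D)^{-1}B$, where $B$ has rank $k-1$, $\Gamma$ is strictly lower triangular, and $\|\Gamma\|\le\frac12$. Then, with $\zeta=\|B\|\|\Gamma\|\|B^+\|_F$,*
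$$
\Omega(v)\ge\exp(-2\zeta\sqrt k-2\zeta^2).
$$

*Proof.* The forms are independent, so every $D$ gives a region adjacent to $v$. Its inner normal cone consists of the vectors $B^T(I-D\Gamma^T)^{-1}\mu$, where $\mu$ is nonnegative on $D$ and nonpositive elsewhere. These orthants partition $\mathbb R^{k-1}$ up to null sets, and $\det(I-D\Gamma^T)=1$.

Write each angle as an integral over $\mu$, sum over $D$, and substitute $g=B^T\mu$. This gives
$$
\Omega(v)=\mathbb E\exp\big(\tfrac12\|g\|^2-\tfrac12\|g+h\|^2\big),\qquad h=B^T\big((I-D\Gamma^T)^{-1}-I\big)\mu .
$$
Here $g$ is standard Gaussian in $v^\perp$, $\mu=(B^+)^Tg$, and $D$ is the set of positive entries of $\mu$. Since $\|h\|\le2\|B\|\|\Gamma\|\|\mu\|$, we have $\mathbb E\|h\|^2\le4\zeta^2$. Apply Jensen's inequality and Cauchy–Schwarz. ∎

### C.3 Proof of Theorem 2(i)

If the limit of $dk/n$ is finite, take $T=d-2$ and $\gamma\equiv0$. If it is infinite, let $\tau$ instead denote a large finite constant, take $T=\lfloor\tau n/k\rfloor$, and set $\gamma_t=\frac2{c_0t}\mathbf 1_{\{t>T\}}$.

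Fix a unit vector $x_0$, and let $\mathcal E=\{f_T(x_0)\ne0,\ H(x_0)\ge-\varepsilon k\}$. While the outputs at $x_0$ are nonzero, its normalized preactivations are i.i.d. standard normal. For such variables, $\psi$ has mean zero and variance one. Since $n\sum_t\lambda_t^2=O(k)$, Chebyshev's inequality gives $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, each vertex satisfies $H(v)\ge-2\varepsilon k$ or $H(x_0)-H(v)>\varepsilon k$. By Lemma 5 and Fatou's lemma,
$$
\mathbb E^\gamma[R\mathbf 1_{\mathcal E}]\le e^{2\varepsilon k}\sum_Z2^{b(Z)}\,\mathbb E^\gamma\sum_{v\in\mathcal V_Z}e^{H(v)}
+2^k\sum_Z\mathbb E^\gamma\sum_{v\in\mathcal V_Z}\mathbf 1_{\mathcal E}\mathbf 1_{\{H(x_0)-H(v)>\varepsilon k\}}. \tag{17}
$$

**The first term:** Under the pinned law, $H(x)=\sum_{t\le T}\lambda_t(\rho_t^2-m_t)$. Since $m_t$ is binomial with parameters $n-r_t$ and $\frac12$, (8) gives, for $t\le T$,
$$
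\mathbb E_{x,Z}\big[L_te^{\lambda_t(\rho_t^2-m_t)}\mid\text{earlier layers}\big]
\le(1-2\lambda_t)^{j_t/2}\,\mathbb E\Big(\frac{e^{-\lambda_t}}{\sqrt{1-2\lambda_t}}\Big)^{m_t}
\le e^{-\lambda_tj_t+(1+o(1))n\lambda_t^2/2}.
$$
For $t>T$ we use Lemma 4. By Lemma 2, the summand for $Z$ is at most $\exp(\frac k2\int u^2+o(k))\prod_{z\in Z}q_{t(z)}$, where
$$
q_1=2,\qquad q_l=e^{-\sum_{t<l}\lambda_t}\quad(2\le l\le T),\qquad q_l=2e\cdot e^{-\sum_{t\le T}\lambda_t-c_0\sum_{t<l}\gamma_t}\quad(l>T).
$$
In the finite case there are only two layers after $T$. In the infinite case, $e^{-c_0\sum_{t<l}\gamma_t}\le((T+1)/l)^2$ for $l>T$, and these terms sum to at most $2T$. Riemann sums and (12) give
$$
\sum_zq_{t(z)}\le\frac{n^2}k\big(2\sin^2\alpha+\xi+o(1)\big),
$$
where $\xi=0$ in the finite case and $\xi=4e\tau\cos^2\alpha$ in the infinite case. We sum over $Z$ using (11).

**The second term:** By Lemmas 2, 4 and 6 and (11), this term is at most $2^{k+1}e^{-Ak}(CnT)^{k-1}/(k-1)!$ for any fixed $A$. For large $A$, this is smaller than our bound on the first term.

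**Combining the terms:** Using (13) and Stirling's formula,
$$
\mathbb E^\gamma[R\mathbf 1_{\mathcal E}]\le\Big(e^{2\varepsilon+o(1)}\,(2\sin^2\alpha+\xi)\,e^{2-\alpha\cot\alpha}\,\frac{n^2}{k^2}\Big)^{k-1}.
$$
In the finite case, Markov's inequality completes the proof, as $\varepsilon$ is arbitrary. In the infinite case, (6) gives
$$
\mathbb P(\mathcal E,\,R>s)^2\le e^{3k/(c_0^2\tau)}\,\mathbb E^\gamma[R\mathbf 1_{\mathcal E}]/s .
$$
As $\tau\to\infty$, we have $\xi=4e\alpha\sin2\alpha\to0$ and $\Phi(\tau)\to\Phi(\infty)$. Taking $\tau$ large and $\varepsilon$ small proves (i). ∎

### C.4 Proof of Theorem 2(ii)

It remains to prove the lower bound. If the limit of $dk/n$ is finite, take $T=d$. Otherwise, fix any finite $\tau$ and take $T=\lfloor\tau n/k\rfloor$. Until the last step, we work with the unperturbed network of depth $T$. Constants may now depend on $\tau$.

We construct a random measure of mass close to one that is concentrated near vertices, and then bound the mass near each vertex.

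**Constructing the measure:** Draw $k-1$ neurons independently, with probabilities proportional to $p(\tau t(z)/T)$. These probabilities are $p_z=(1+o(1))\frac k{n^2}p(\tau t(z)/T)$. Since $k^2/T\to0$, the neurons lie in distinct layers with probability tending to one. For such a set $Z$, put $\pi(Z)=(k-1)!\prod_{z\in Z}p_z$, and put $\pi(Z)=0$ for all other sets. By the law of large numbers and the Glivenko–Cantelli theorem, under $\pi$,
$$
\frac{\log\pi(Z)}{k-1}=2\log\frac kn-1+\int_0^\tau p\log p+o_P(1),\qquad\sum_t\frac{j_t^2}{2n}=\frac k2\int_0^\tau u^2+o_P(k). \tag{18}
$$

Let $\epsilon_0=n^{-10}$ and $\beta=\mathbb P(|g|\le\epsilon_0)$ for $g\sim\mathcal N(0,1)$. Call $(x,Z)$ *admissible* if the masked network has nonzero output at $x$ in layer $T$, and $|a_z|\le\epsilon_0$ for all $z\in Z$. Define
$$
\mathcal M=\beta^{-(k-1)}\sum_Z\pi(Z)\,\nu\{x:(x,Z)\text{ is admissible}\}.
$$
Given the rows outside $Z$, the variables $a_z$, $z\in Z$, are i.i.d. standard normal. Hence $\mathbb E\mathcal M\to1$.

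**Bounding the second moment:** Define $\mathcal M_{\mathcal C}$ in the same way, with $\nu$ replaced by the uniform law on the cap $\mathcal C$. Fix $x,x'\in\mathcal C$ and sets $Z,Z'$ with $|Z\cap Z'|=i$. Let $\theta_t$ be the angle between the outputs of the two masked networks at $x$ and $x'$. Let $\tilde{\mathbb E}$ refer to generating the layers in order, with each row of $Z\cup Z'$ conditioned on its constraints. Then
$$
\beta^{-2(k-1)}\,\mathbb P(\text{both pairs are admissible})\le\tilde{\mathbb E}\prod_{z\in Z\cap Z'}\frac C{\max\{\sin\theta_{t(z)-1},\epsilon_0\}}, \tag{19}
$$
with the integrand set to zero if an output vanishes. Indeed, a row with one constraint satisfies it with probability $\beta$. A row with two constraints satisfies them with probability at most $\min\{\beta,C\epsilon_0^2/\sin\theta\}$.

For $i=0$, the right side of (19) is at most one. For $i\ge1$, Lemma 3 applies, because each layer has at most two constrained rows. By Hölder's inequality, the right side is at most
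$$
C^i\Big(\frac1{\max\{\sin\theta_0,\epsilon_0\}}+T\Big)^i+CTe^{-cn}(C/\epsilon_0)^i .
$$
The last term is at most one, since $k\log n=o(n)$. As $i\le k-1$, (10) gives $\mathbb E\max\{\sin\theta_0,\epsilon_0\}^{-i}\le(C\log n)^i$. Thus the average of (19) over $x,x'$ is at most $(CT)^i$.

The pairs with $|Z\cap Z'|=i$ have $\pi\otimes\pi$-mass at most $(Ck^2/(nT))^i$. Therefore,
$$
\mathbb E\mathcal M_{\mathcal C}^2\le1+\sum_{i\ge1}(Ck^2/n)^i=1+o(1).
$$
Since $\mathbb E\mathcal M_{\mathcal C}=\mathbb E\mathcal M\to1$, and $\mathcal M$ is the average of $\mathcal M_{\mathcal C}$ over rotations of the cap, we obtain $\mathbb E|\mathcal M-1|\to0$.

**Describing a typical admissible pair:** For the masked network at $x$, set
$$
U_t=D_tW_t/\rho_t,\qquad A_t=U_t\cdots U_1,\qquad A_0=I,\qquad b_z=A_{t(z)-1}^Tw_z .
$$
Then $A_tx=y_t$ and $b_z^Tx=a_z$. Let $B$ have rows $b_z^T$, $z\in Z$. For $z=(t,i)$ and $z'=(l,i')$ in $Z$, define
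$$
\Gamma_{zz'}=w_z^TU_{t-1}\cdots U_{l+1}e_{i'}/\rho_l\quad\text{if }l<t,\qquad\Gamma_{zz'}=0\quad\text{otherwise}.
$$
If a subset $D$ of $Z$ is switched on, the matrix $B_D$ of the rescaled forms in $Z$ solves $B_D=B+\Gamma DB_D$. This is the structure required in Lemma 7.

Fix $\varepsilon\in(0,\Phi(\tau))$. Call an admissible pair *good* if the following hold.

- (a) $|a_z|\ge n^{-3}$ for all $z\notin Z$, and $\|b_z\|,\|A_t\|\le n^2$ for all $z,t$.
- (b) $B$ has rank $k-1$, $\|B^+\|_F\le k^3$, $\|\Gamma\|\le\frac12$, and $\|B\|\|\Gamma\|\|B^+\|_F\le k^{1/4}$.
- (c) $\operatorname{vol}(B)\ge\kappa\,\pi(Z)\big((\Phi(\tau)-\varepsilon)n^2/k^2\big)^{k-1}$.

We claim that these hold with probability tending to one when $Z$ is drawn from $\pi$ and its rows are conditioned on $|a_z|\le\epsilon_0$. The first part of (a) follows from a union bound, as there are $O(n^2)$ neurons. For the rest, condition on the sets $S_t$. We may assume that $|m_t-n/2|\le n^{3/4}$ for all $t$. The expectations below are conditional on these sets.

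For a vector $\xi$ determined by the earlier layers, decomposing along $y_{t-1}$ gives
$$
\mathbb E\big[\|U_t\xi\|^2\mid\text{earlier layers}\big]=\langle\xi,y_{t-1}\rangle^2+\frac{m_t}{m_t-2}\|P^\perp_{y_{t-1}}\xi\|^2\le(1+C/n)\|\xi\|^2 .
$$
Since $T=o(n)$, this yields $\mathbb E\|A_t\|_F^2\le Ck$, $\mathbb E\|b_z\|^2\le Ck$ and $\mathbb E\Gamma_{zz'}^2\le C/n$. Markov's inequality gives the rest of (a), together with
$$
\|B\|_F=O_P(k),\qquad\|\Gamma\|_F=O_P(k/\sqrt n). \tag{20}
$$

Let $B^\circ$ be obtained from $B$ by projecting each $w_z$, $z\in Z$, onto $y_{t(z)-1}^\perp$. It has the law of $B$ under $\mathbb P_{x,Z}$, and (a) implies $\|B-B^\circ\|\le n^{-7}$. Let $\Sigma_t$ be the Gram matrix of $P_{y_t}^\perp A_t$ on $x^\perp$. Given the earlier layers, $\rho_t^2\Sigma_t$ is Wishart with $m_t-1$ degrees of freedom and scale $\Sigma_{t-1}$, independently of $\rho_t$. The formula for the inverse Wishart mean gives
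$$
\mathbb E\operatorname{tr}\Sigma_t^{-1}=(k-1)\prod_{l\le t}\frac{m_l}{m_l-k-1}\le Ck .
$$
Given the rows outside $Z$, the rows of $B^\circ$ are independent centered Gaussians in $x^\perp$ with covariances $\Sigma_{t(z)-1}$. The distance $d_z$ from row $z$ to the span of the others therefore satisfies
$$
\mathbb P(d_z\le s)\le s\,\mathbb E\big(\operatorname{tr}\Sigma_{t(z)-1}^{-1}\big)^{1/2}\le Cs\sqrt k .
$$
A union bound gives $\|(B^\circ)^+\|_F^2=\sum_zd_z^{-2}=O_P(k^4)$. With probability tending to one, the singular values of $B$ and $B^\circ$ thus agree within factors $1\pm n^{-6}$. Together with (20) and $k^4\le\sqrt n$, this proves (b).

By Lemma 2, $\operatorname{vol}(B^\circ)=\kappa\prod_tL_t$, and (7) expresses this product in terms of independent chi variables. We use the standard estimates
$$
\operatorname{Var}\log\chi_m=O(1/m),\qquad\mathbb E\log\frac{\chi_m}{\mathbb E\chi_m}=O(1/m),\qquad\mathbb E\log\chi_{m-i}-\mathbb E\log\chi_m=-(1+o(1))\frac i{2m},
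$$
the last holding uniformly for $1\le i\le k=o(m)$. The factors $\Delta_t/\mathbb E\Delta_t$ contribute $O_P(\log k)$ to the logarithm of the product. The remaining factor in layer $t$ contributes mean $-(1+o(1))j_t(j_t+1)/(2n)$ and variance $O(k^2/n)$. Hence
$$
\log\frac{\operatorname{vol}(B)}\kappa=-\sum_t\frac{j_t^2}{2n}+o_P(k).
$$
With (18) and (15), this proves (c), and the claim follows.

The expected contribution to $\mathcal M$ of pairs that are not good therefore tends to zero. So, with probability tending to one, the good pairs contribute at least $\frac12$.

**Counting vertices:** Let $(x,Z)$ be good. By (b), projecting $x$ onto $\ker B$ moves it by $\|B^+Bx\|\le n^{-9}$. By (a), no sign outside $Z$ changes. The normalized projection is thus a vertex $v$ of type $Z$, with $f_T(v)\neq0$.

Fix such a vertex, and let $X$ be the set of all $x$ for which $(x,Z)$ is good and leads to $v$. Choose $x_1\in X$, and form $A_t$ and $B$ at $x_1$. Every $x\in X$ has the same signs outside $Z$ as $x_1$, and satisfies $\|x-x_1\|\le4n^{-9}$. Its normalized preactivations are $b_z^Tx/\|A_{t(z)-1}x\|$, so (a) gives $\|Bx\|_\infty\le\epsilon_0(1+4n^{-7})$.

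The projection of $X$ onto $v^\perp$ therefore lies in a parallelepiped of volume at most $C(2\epsilon_0)^{k-1}/\operatorname{vol}(B)$. Since $X$ is within $2n^{-9}$ of $v$, its spherical area is at most twice this volume. Using (9), (c), and $\beta=(1-O(\epsilon_0^2))\,2\epsilon_0/\sqrt{2\pi}$, the contribution of $X$ to $\mathcal M$ is at most
$$
\frac{C\kappa\,\pi(Z)}{\operatorname{vol}(B)}\le C\big((\Phi(\tau)-\varepsilon)n^2/k^2\big)^{-(k-1)} .
$$
Hence the good pairs lead to at least $c\big((\Phi(\tau)-\varepsilon)n^2/k^2\big)^{k-1}$ distinct vertices.

**Counting regions:** By (b) and Lemma 7, each of these vertices has $\Omega(v)\ge e^{-4k^{3/4}}$. The external angles of any one region sum to at most one. So, with probability tending to one, the network of depth $T$ has at least
$$
e^{-o(k)}\big((\Phi(\tau)-\varepsilon)n^2/k^2\big)^{k-1}
$$
regions on which $f_T\ne0$. This completes the proof when $T=d$.

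If $T<d$, choose one point in each of these regions, using only the first $T$ layers. Each point lies in a region of the full network with conditional probability at least $1-d2^{-n}$. By Markov's inequality, at least half of them do so with probability at least $1-d2^{1-n}\to1$, and they lie in distinct regions. Letting $\tau\to\infty$ completes the proof. ∎

## D Proof of Corollary 1 (Phase Retrieval with Random Generative Priors)

By Lemma 1(a), the regions are dense in the open set $\{f_{d-1}\ne0\}$. The nonzero part of the range of $f_d$ is therefore covered by $R$ subspaces of dimension at most $k$. By Theorem 1, $R\le\delta^{-2}(Cn/k)^{2k}$ with probability at least $1-\delta$. Sums and differences of points in the range lie in at most $(R+1)^2$ subspaces of dimension at most $2k$.

For a fixed unit vector $w$, [15, Lemma 4.3] gives $\min_{|I|\ge m/2}\|A_Iw\|\ge c\sqrt m$ with probability at least $1-Ce^{-cm}$, where $A_I$ keeps the rows in $I$. On each of our subspaces, the norm of $A$ is at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. Take a net of the unit sphere of each subspace, with small constant mesh and at most $C^k$ points. By a union bound, with probability at least $1-e^{-cm}$,
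$$
\|A_Iw\|\ge c\sqrt m\,\|w\|
$$
for all $w$ in these subspaces and all $|I|\ge m/2$.

Each entry of $|A\hat x|-|Ax|$ has the same absolute value as the corresponding entry of $A(\hat x-x)$ or of $A(\hat x+x)$. One of these alternatives holds for at least half of the entries. Since $\hat x$ is a minimizer,
$$
c\sqrt m\,\min\{\|\hat x-x\|,\|\hat x+x\|\}\le\big\||A\hat x|-|Ax|\big\|\le2\|\eta\| . \qquad ∎
$$
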